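\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathcal{F}}}
\def\d{{\mathrm{d}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A Short Proof of Lower Bounds on the First Five\\
Derivatives of Costa's Differential Entropy\\
in the Log-Concave Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $X_t$ be an $n$-dimensional random vector of finite variance observed in Gaussian noise of covariance $tI$.
McKean's inequality $C_2(m,n)$ says that, for a given variance, the signed derivative
$(-1)^{m+1}(\d^m/\d t^m)H(X_t)$ of the entropy is smallest for the isotropic Gaussian.
Guo, Yuan and Gao proved $C_2(1,n)$ and $C_2(2,n)$. For log-concave densities they used
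semidefinite programming to prove the inequality weakened by a factor $1/n$ when
$(m,n)=(3,2),(3,3),(3,4),(4,2)$.
We prove all these results by hand, in every dimension and without the factor $1/n$.
The proof applies one differential operator three times to the trace of the Hessian of the log-density.
The resulting expressions have at most three terms, and their signs can be read off.
One more application and one integral identity give order five.
Thus $C_2(m,n)$ holds for all $n$ when $m\le2$, and for all $n$ under the log-concave condition when $m=3,4,5$.
\end{abstract}

\section{Introduction}

Costa's refinement~\cite{Costa1985} of the entropy power inequality describes how entropy grows when Gaussian noise is added.
Let $X$ be a random vector in $\R^n$, let $Z_t\sim N_n(0,tI)$ be independent of $X$, and put $X_t=X+Z_t$ for $t>0$.
Write $p_t$ for the density of $X_t$. Its {\em differential entropy} and {\em Fisher information} are
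\[
H(X_t)=-\int_{\R^n}p_t\log p_t\,\d x,\qquad
J(X_t)=\int_{\R^n}\frac{\|\nabla p_t\|^2}{p_t}\,\d x .
\]
Costa showed that $e^{2H(X_t)/n}$ is concave in $t$, and shorter proofs were found by
Dembo~\cite{Dembo1989} and Villani~\cite{Villani2000}.

Three conjectures extend this to higher derivatives. We assume throughout that
\begin{equation}\label{eq-var}
\E\|X-\E X\|^2\le n\sigma^2 ,
\end{equation}
which includes the usual constraint $\mathrm{Var}(X_t)=(\sigma^2+t)I$.
For $X_{Gt}\sim N_n(0,(\sigma^2+t)I)$ we have $H(X_{Gt})=\frac n2\log(2\pi e(\sigma^2+t))$, and hence
\[
G_{m,n}\triangleq(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_{Gt})=\frac{n(m-1)!}{2(\sigma^2+t)^m}.
\]

\textbf{Conjecture 1} (Cheng--Geng~\cite{Cheng2015}).
$C_1(m,n)$: $(-1)^{m+1}(\d^m/\d t^m)H(X_t)\ge0$.

\textbf{Conjecture 2} (McKean~\cite{McKean1966}).
$C_2(m,n)$: $(-1)^{m+1}(\d^m/\d t^m)H(X_t)\ge G_{m,n}$.

\textbf{Conjecture 3} (Guo--Yuan--Gao~\cite{GYG}).
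$C_3(m,n)$: $(-1)^{m+1}(\d^m/\d t^m)H(X_t)\ge G_{m,n}/n$.

\medskip
Clearly $C_2(m,n)\Rightarrow C_3(m,n)\Rightarrow C_1(m,n)$.
We say that the {\em log-concave condition} holds if $\log p_t$ is concave at the time $t$ under consideration.
Under this condition, Zhang, Anantharam and Geng~\cite{Zhang2018} proved $C_2(m,1)$ for $m=3,4,5$.
Guo, Yuan and Gao~\cite{GYG} proved $C_2(1,n)$ and $C_2(2,n)$ in general, and
$C_3(3,2)$, $C_3(3,3)$, $C_3(3,4)$ and $C_3(4,2)$ under the log-concave condition.
Their proofs for $m\ge2$ rest on sums of squares found by semidefinite programming (SDP).

Some restrictions are now known to be necessary. Gu and Sellke~\cite{GuSellke} disproved $C_1(5,1)$
and showed that log-concavity does not rescue all orders. Zou, Fan, Gao and Wang~\cite{Zou2026} gave
log-concave counterexamples to $C_1(m,n)$ for every $n$ and all large $m$.

We give a short proof of the following theorem. Its cases $m\le4$ contain the results of~\cite{GYG} just listed.

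\begin{theorem}\label{th-main}
Let $n\ge1$, $1\le m\le5$ and $t>0$, and let $X$ satisfy \eqref{eq-var}.
If $m\ge3$, assume also that $p_t$ is log-concave. Then
\begin{equation}\label{eq-main}
(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t)\ \ge\ \frac{n(m-1)!}{2}\Big(\frac{J(X_t)}{n}\Big)^m\ \ge\ G_{m,n}.
\end{equation}
In particular, $C_2(m,n)$ and $C_3(m,n)$ hold under these assumptions.
\end{theorem}

The idea is to work with the Hessian $A$ of $-\log p_t$ and with the operator
$Df=p_t^{-1}(\frac12\Delta-\partial_t)(p_tf)$.
Under the expectation, $D$ acts as $-\d/\d t$, and it satisfies $DA=A^2$.
The $m$th signed derivative of the entropy is half the mean of $D^{m-1}\tr A$.
For $m\le4$ this function equals $(m-1)!\tr A^m$ plus at most two terms, which are nonnegative wherever $A$ is positive semidefinite.
Jensen's inequality and the Cram\'er--Rao inequality finish the proof.
There is no certificate to search for, and the computation is the same in every dimension.
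Table~\ref{tab1} compares the sizes of the two proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$(m,n)$ & $(2,n)$ & $(3,2)$ & $(3,3),(3,4)$ & $(4,2)$\\
\hline
Variables in the SDP of \cite{GYG} & 6 & 14 & 38 & 33\\
Equality constraints in that SDP & 8 & 63 & 512 & 417\\
Terms in $D^{m-1}\tr A$, for any $n$ & 1 & 2 & 2 & 3\\
\hline
\end{tabular}
\caption{The first two rows of data are from \cite[Table 1]{GYG}.}
\label{tab1}
\end{table}

Our contribution is mainly the proof.
The cases $m\le2$ are classical, and our argument for them is essentially Villani's.
The case $m=3$ also follows from Toscani's theorem~\cite{Toscani2015} that $1/J(X_t)$ is concave for log-concave $X$.
For $m=4,5$ the closest work is that of Wang~\cite{Wang2025}, who proved $C_1(m,n)$ for $m\le5$, all $n$ and log-concave $X$.
His theorem asserts only the sign, but he shows that every term of his expansion is nonnegative,
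so we regard his method as the best earlier route to Theorem~\ref{th-main}.
It develops a Fa\`a di Bruno formula on Wasserstein space, computes the higher Wasserstein differentials of the entropy,
and then integrates by parts those terms whose sign is unclear.
The proof below needs neither of the first two steps, and up to order four it produces no term of unclear sign.
It also includes the justification of all exchanges of derivatives and integrals,
which \cite{Wang2025} leaves to an adaptation of earlier arguments.

The tools have earlier sources.
Ledoux~\cite{Ledoux1995,Ledoux2016} expressed all derivatives of the entropy by a Lie bracket recursion of iterated gradients,
and iterating $D$ is a concrete way to run that recursion.
For $n=1$ our integrands are his polynomials, which are listed in~\cite{MPS2024}.
The operator $D$ is the Doob transform of the heat operator, and its spatial part underlies the dynamic
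$\Gamma$-calculus of Klartag and Putterman~\cite{KP}.
The equation $DA=A^2$ is the flat case of the computation behind Hamilton's matrix Harnack estimate~\cite{Hamilton1993}.
Whether the $\Gamma$-calculus approach to these conjectures extends beyond order two is described as unclear in~\cite[Section 1.1]{Wang2025}.
What we add is that, under the log-concave condition, it does so in every dimension:
pointwise up to order four, and at order five by Lemma~\ref{lm-K}.

Section~\ref{sec-proc} sets up the procedure and treats $m=1,2$.
Section~\ref{sec-34} treats $m=3,4$ and completes the proof of the results of~\cite{GYG}.
Section~\ref{sec-5}, which is not needed for those results, treats $m=5$.
Section~\ref{sec-conc} concludes.

\section{Proof Procedure}\label{sec-proc}

\subsection{Notations}

Let $\phi_t$ be the density of $Z_t$. The function $p=p_t(x)=\E\,\phi_t(x-X)$ is smooth and positive
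on $\R^n\times(0,\infty)$ and solves the heat equation $\partial_tp=\frac12\Delta p$. Put
\[
u=-\log p,\qquad u_{i_1\cdots i_k}=\partial_{i_1}\cdots\partial_{i_k}u,\qquad A=(u_{ij}),
\]
where $\partial_i=\partial/\partial x_i$. Repeated indices are summed from $1$ to $n$.
The log-concave condition says that $A\succeq0$ at every point.
For a function $f(x,t)$ we write $\E[f]=\int pf\,\d x$.

Let $\F$ be the algebra of real polynomials in the ratios $\partial^\alpha p/p$, where $\alpha$ runs over the spatial multi-indices.
By the quotient rule and the heat equation, both $\F$ and $p\F$ are closed under $\partial_i$ and $\partial_t$.
In particular, $\F$ contains $u_i=-\partial_ip/p$ and all its derivatives. Define
\begin{equation}\label{eq-D}
Df\triangleq\frac1p\Big(\frac12\Delta-\partial_t\Big)(pf)=\frac12\Delta f-u_a\partial_af-\partial_tf ,
\end{equation}
where the second equality uses the heat equation.

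The only fact about entropy that we quote is de Bruijn's identity~\cite{Stam1959,Costa1985,Rioul2011}:
if $\E\|X\|^2<\infty$, then for $t>0$,
\begin{equation}\label{eq-dB}
\frac{\d}{\d t}H(X_t)=\frac12J(X_t).
\end{equation}

\subsection{The proof procedure}

There are three steps. Step 1 replaces time derivatives by $D$. The lemma is proved in Section~\ref{sec-p1}.

\begin{lemma}\label{lm-avg}
For $f\in\F$, the mean $\E[f]$ is finite and differentiable in $t>0$, and
\begin{equation}\label{eq-avg}
\E[\partial_if]=\E[u_if],\qquad -\frac{\d}{\d t}\E[f]=\E[Df].
\end{equation}
\end{lemma}

The first identity gives $J(X_t)=\E[u_iu_i]=\E[\tr A]$. The second, together with \eqref{eq-dB}, then gives
\begin{equation}\label{eq-F}
(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t)=\frac12\E[F_m],\qquad F_m\triangleq D^{m-1}\tr A .
\end{equation}

Step 2 computes $F_m$ from the following rules.

\begin{lemma}\label{lm-rules}
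For smooth $f$ and $g$,
\begin{equation}\label{eq-rules}
D(fg)=f\,Dg+g\,Df+\partial_af\,\partial_ag,\qquad
D\partial_if=\partial_iDf+u_{ia}\partial_af .
\end{equation}
Moreover,
\begin{equation}\label{eq-Du}
Du_i=0,\qquad Du_{ij}=u_{ia}u_{aj},\qquad
Du_{ijk}=u_{ia}u_{ajk}+u_{ja}u_{aik}+u_{ka}u_{aij}.
\end{equation}
\end{lemma}
\begin{proof}
Both rules in \eqref{eq-rules} follow from the second expression in \eqref{eq-D} by Leibniz's rule.
Since $pu_i=-\partial_ip$ solves the heat equation, the first expression gives $Du_i=0$.
Applying the second rule twice gives the rest of \eqref{eq-Du}.
\end{proof}

For a product of several factors, the first rule gives one term for each factor, in which $D$ acts on that factor,
and one term for each unordered pair of factors, in which $\partial_a$ acts on both.

Step 3 compares $\tr A^m$ with its Gaussian value. The lemma is proved in Section~\ref{sec-p2}.

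\begin{lemma}\label{lm-gauss}
If $m\in\{1,2\}$, or if $m\ge3$ and $p_t$ is log-concave, then
\[
\frac1n\E[\tr A^m]\ \ge\ \Big(\frac{J(X_t)}n\Big)^m\ \ge\ \frac1{(\sigma^2+t)^m}.
\]
\end{lemma}

By \eqref{eq-F} and Lemma~\ref{lm-gauss}, Theorem~\ref{th-main} follows once we show, under its assumptions, that
\begin{equation}\label{eq-goal}
\E[F_m]\ \ge\ (m-1)!\,\E[\tr A^m].
\end{equation}

\subsection{Proof of Lemma \ref{lm-avg}}\label{sec-p1}

We begin with a standard moment bound (compare \cite[Proposition 2]{Cheng2015}).
There are polynomials $h_\alpha$ with $\partial^\alpha\phi_t(z)=t^{-|\alpha|/2}h_\alpha(z/\sqrt t)\phi_t(z)$, so
\[
\frac{\partial^\alpha p}{p}(X_t)=t^{-|\alpha|/2}\,\E\big[h_\alpha(Z_t/\sqrt t)\,\big|\,X_t\big].
\]
Jensen's inequality gives $\E|\partial^\alpha p/p|^q\le c_{\alpha,q}\,t^{-q|\alpha|/2}$ for all $q\ge1$.
By H\"older's inequality, $\int|g|\,\d x$ is therefore locally bounded in $t>0$ for every $g\in p\F$.

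Let $g\in p\F$. Since $g$ and $\partial_ig$ are integrable, $\int\partial_ig\,\d x=0$. Likewise $\int\Delta g\,\d x=0$.
By Fubini's theorem, $\int g\,\d x$ is an indefinite integral in $t$ of $\int\partial_tg\,\d x$.
In particular it is continuous. The same holds with $\partial_tg$ in place of $g$, so
$\frac{\d}{\d t}\int g\,\d x=\int\partial_tg\,\d x$ for every $t>0$.
Now take $g=pf$ and integrate $\partial_ig=p(\partial_if-u_if)$ and $\frac12\Delta g-\partial_tg=p\,Df$.\qed

\subsection{Proof of Lemma \ref{lm-gauss}}\label{sec-p2}

Choose $\lambda$ uniformly among the $n$ eigenvalues of $A(X_t)$.
Then $\E\lambda^m=\frac1n\E[\tr A^m]$ and $\E\lambda=J(X_t)/n$.
The function $s^m$ is convex on $\R$ for $m=1,2$, and on $[0,\infty)$ for all $m\ge1$.
So the first inequality is Jensen's.
The second is the Cram\'er--Rao inequality: with $\mu=\E X$, integration by parts, Cauchy--Schwarz and \eqref{eq-var} give
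\[
n=-\int(x-\mu)\cdot\nabla p\,\d x=\E[(x-\mu)\cdot\nabla u]\le\sqrt{n(\sigma^2+t)\,J(X_t)} .
\]
The integration by parts is valid because $(x-\mu)p$ and its first derivatives are integrable.\qed

\subsection{First examples: $C_2(1,n)$ and $C_2(2,n)$}

We have $F_1=\tr A$. Since $DA=A^2$ by \eqref{eq-Du}, we also have $F_2=\tr A^2=u_{ij}u_{ij}$.
Thus \eqref{eq-goal} is an equality for $m=1,2$, and these cases of Theorem~\ref{th-main} hold without log-concavity.

\section{Proof of $C_2(3,n)$ and $C_2(4,n)$ under the log-concave condition}\label{sec-34}

Put
\[
S_k=u_{i_1\cdots i_k}u_{i_1\cdots i_k},\qquad
W_3=u_{ab}u_{aij}u_{bij}=\sum_{i,j}\langle A\nabla u_{ij},\nabla u_{ij}\rangle .
\]
Then $S_k\ge0$ always, and $W_3\ge0$ when $A\succeq0$. By Lemma~\ref{lm-rules},
\begin{equation}\label{eq-F3}
F_3=D(u_{ij}u_{ij})=2u_{ij}u_{ia}u_{aj}+u_{ija}u_{ija}=2\tr A^3+S_3 .
\end{equation}
We apply the lemma to each of these two terms, using the symmetry of $u_{ijk}$ in its indices:
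\begin{align*}
D\tr A^3&=D(u_{ij}u_{jk}u_{ki})=3\tr A^4+3u_{ija}u_{jka}u_{ki}=3\tr A^4+3W_3,\\
DS_3&=2u_{ijk}\,Du_{ijk}+S_4=6u_{ia}u_{ijk}u_{ajk}+S_4=6W_3+S_4 .
\end{align*}
Hence
\begin{equation}\label{eq-F4}
F_4=6\tr A^4+12W_3+S_4 .
\end{equation}
Under the log-concave condition, \eqref{eq-F3} and \eqref{eq-F4} give $F_3\ge2\tr A^3$ and $F_4\ge6\tr A^4$ at every point.
This proves \eqref{eq-goal}, and so Theorem~\ref{th-main}, for $m=3,4$.
In particular, $C_3(3,2)$, $C_3(3,3)$, $C_3(3,4)$ and $C_3(4,2)$ hold under the log-concave condition.\qed

\section{Proof of $C_2(5,n)$ under the log-concave condition}\label{sec-5}

\subsection{Compute $F_5$}

Four further contractions appear:
\begin{align*}
U&=u_{ac}u_{cb}u_{aij}u_{bij}=\sum_{i,j}\|A\nabla u_{ij}\|^2, &
V&=u_{ab}u_{cd}u_{aci}u_{bdi}=\sum_i\tr\big((A\,\partial_iA)^2\big),\\
W_4&=u_{ab}u_{aijk}u_{bijk}=\sum_{i,j,k}\langle A\nabla u_{ijk},\nabla u_{ijk}\rangle, &
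K&=u_{ijkl}u_{aij}u_{akl}.
\end{align*}
If $A\succeq0$, then $U,V,W_4\ge0$. For $V$, note that each summand is the trace of the square of the
symmetric matrix $A^{1/2}(\partial_iA)A^{1/2}$.

From \eqref{eq-rules} and \eqref{eq-Du},
\begin{align*}
Du_{ijkl}={}&u_{ia}u_{ajkl}+u_{ja}u_{aikl}+u_{ka}u_{aijl}+u_{la}u_{aijk}\\
&+u_{aij}u_{akl}+u_{aik}u_{ajl}+u_{ail}u_{ajk}.
\end{align*}
We now apply the product rule to the three terms of \eqref{eq-F4}.
In each line, the first bracket comes from single factors and the second from pairs of factors:
\begin{align*}
D\tr A^4&=[\,4\tr A^5\,]+[\,4U+2V\,],\\
DW_3&=[\,U+2(U+2V)\,]+[\,2K+W_4\,],\\
DS_4&=[\,2(4W_4+3K)\,]+[\,S_5\,].
\end{align*}
In the first line, each of the four cyclically adjacent pairs gives $U$, and each of the two opposite pairs gives $V$.
In the second, the factor $u_{ab}$ gives $U$ and each other factor gives $U+2V$.
Each of the two pairs containing $u_{ab}$ gives $K$, and the remaining pair gives $W_4$.
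Adding the three lines with weights $6,12,1$, we obtain
\begin{equation}\label{eq-F5}
F_5=24\tr A^5+60U+60V+20W_4+30K+S_5 .
\end{equation}

\subsection{An integral identity}

Only $K$ has no evident sign. It is controlled by the following weighted form of the integrated Bochner formula.
Write $\delta_kf=\partial_kf-u_kf$, and let $B$ be the symmetric matrix with entries $B_{ij}=\delta_ku_{ijk}$.

\begin{lemma}\label{lm-K}
$\E[\tr(BAB)]=\E[3K+W_4+V]$.
\end{lemma}
\begin{proof}
By \eqref{eq-avg}, $\E[g\,\delta_kf]=-\E[f\,\partial_kg]$ for $f,g\in\F$.
Also $\partial_lB_{bi}=\delta_ku_{bikl}-u_{kl}u_{bik}$. Therefore
\begin{align*}
\E[u_{ab}B_{ai}B_{bi}]
&=-\E[u_{ail}\,\partial_l(u_{ab}B_{bi})]\\
&=-\E[u_{ail}u_{abl}\,\delta_ku_{bik}]-\E[u_{ail}u_{ab}\,\delta_ku_{bikl}]+\E[u_{ab}u_{kl}u_{ail}u_{bik}]\\
&=\E[u_{bik}\,\partial_k(u_{ail}u_{abl})]+\E[u_{bikl}\,\partial_k(u_{ail}u_{ab})]+\E[V]\\
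&=\E[2K]+\E[W_4+K]+\E[V].\qedhere
\end{align*}
\end{proof}

\subsection{Prove $C_2(5,n)$}

By \eqref{eq-F5} and Lemma~\ref{lm-K},
\[
\E[F_5]=24\,\E[\tr A^5]+\E\big[\,60U+50V+10W_4+10\tr(BAB)+S_5\,\big].
\]
When $A\succeq0$, every term in the last bracket is nonnegative.
This proves \eqref{eq-goal} for $m=5$ and completes the proof of Theorem~\ref{th-main}.\qed

\section{Conclusion}\label{sec-conc}

The lower bounds of Guo, Yuan and Gao follow from the pointwise identities
\[
F_1=\tr A,\qquad F_2=\tr A^2,\qquad F_3=2\tr A^3+S_3,\qquad F_4=6\tr A^4+12W_3+S_4 .
\]
These identities also give $C_2(3,2)$, $C_2(3,3)$, $C_2(3,4)$ and $C_2(4,2)$ under the log-concave condition,
for which the SDP search in~\cite{GYG} found no certificate.
Under that condition the factor $1/n$ in Conjecture 3 is unnecessary up to order five,
and the bound $G_{m,n}$ is attained by the Gaussian.

Formula \eqref{eq-F} holds for every $m$, but by~\cite{Zou2026} inequality \eqref{eq-goal} fails
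for some log-concave densities when $m$ is large. We do not know the first order at which this happens.

\end{document}
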